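\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{A Ranked Stick-Breaking Construction of the Beta Process\\ with Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct the beta process from a single stick. The length of the stick is the total mass, and its pieces are the weights in decreasing order. The stick can be broken at any rank without drawing the earlier pieces: the $k$th largest atom and the exact mass of all smaller atoms are obtained in $O(\log^5 k)$ expected steps. Ranks may be requested adaptively and in any order, and all answers belong to one exact draw of the process. This holds for every discount in $[0,1)$ and every bounded concentration function, using only elementary functions and standard random variables. Given certain integrals of the L\'evy measure, the construction extends to arbitrary concentration functions and to other completely random measures. It gives the shortest truncation that meets a prescribed error on every draw, and it samples Bernoulli processes from a given draw with no truncation error at finite expected cost.
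\end{abstract}

\section{Introduction}

The stick-breaking construction of Sethuraman (1994) writes a Dirichlet process as
\begin{equation}\label{eq:DP}
\sum_{k\ge1}V_k\prod_{l<k}(1-V_l)\,\delta_{\theta_k},\qquad V_k\stackrel{iid}{\sim}\Beta(1,\alpha),
\end{equation}
with i.i.d.\ locations $\theta_k$. It uses one stick, every piece becomes a weight, and after each break the unassigned mass is known exactly. The last property allows truncation with an error that is guaranteed on every draw (Muliere and Tardella, 1998; Arbel et al., 2019).

For the beta process (Hjort, 1990; Thibaux and Jordan, 2007) with base measure $\mu$ of mass $\gamma$, Paisley and Jordan (2016, Theorem 2), following Paisley et al.\ (2010), prove the counterpart
\begin{equation}\label{eq:PJ}
H=\sum_{i\ge1}\sum_{j=1}^{C_i}V_{ij}^{(i)}\prod_{l<i}\bigl(1-V_{ij}^{(l)}\bigr)\delta_{\theta_{ij}},
\end{equation}
where $C_i\sim\Pois(\gamma)$, $\theta_{ij}\sim\mu/\gamma$ and $V_{ij}^{(l)}\sim\Beta(1,\alpha(\theta_{ij}))$. Broderick et al.\ (2012) add a discount parameter. The purpose of (\ref{eq:PJ}) is to draw the heavy atoms first, but it does so only on average. After any number of groups the largest atom may be still to come, and the undrawn mass is unknown and unbounded.

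Several methods do better in one of these respects. The series of Ferguson and Klass (1972) lists the weights in decreasing order. Explicit decreasing constructions of the beta process are given by Teh et al.\ (2007) for $\alpha=1$, by the rejection method (Rosi\'nski, 2001; Campbell et al., 2019), and by Zhang et al.\ (2025). Campbell et al.\ (2019) and Lee et al.\ (2019) analyze the truncation error of many other series. The total mass on its own can be sampled exactly (Chi, 2012a,b; Gonz\'alez C\'azares et al., 2023). Closest to this paper are Dassios and Zhang (2023) and Zhang and Dassios (2024), who sample the $k$ largest weights of gamma, stable and generalized gamma processes together with the sum of the rest. There $k$ is fixed in advance, all $k$ weights are generated, and the remainder is left unbroken.

We give a construction that returns the total mass and then, for any rank $k$, the $k$th largest atom and the exact mass below it. Further ranks, smaller or larger, can be requested from the same draw indefinitely. A request costs $O(\log^5k)$ expected steps, although it fixes the exact sum of the $k$ largest weights. We know of no earlier construction of the beta process that gives these quantities jointly in $o(k)$ steps.

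The main device is to store a large collection of beta variables as a small table of digit counts, which can be split by size and summed exactly. Several ingredients are borrowed. The rounding map is the multishift coupler of Wilson (2000), and we compose such maps as in monotone coupling from the past (Propp and Wilson, 1996). Sampling the last exceptional index of an infinite sequence first is a standard tool of exact simulation (Blanchet and Sigman, 2011; Bogachev et al., 2026). Revealing a large random object through a tree of counts follows Goldreich et al.\ (2010), and our tree is a digital search tree (Coffman and Eve, 1970). Generating a sum without its terms is discussed by Devroye (1986, Ch.~XIV).

The paper is arranged as follows. Section \ref{sec:BP} gives definitions and two lemmas. Section \ref{sec:finite} treats a stick with finitely many pieces. Section \ref{sec:main} states and proves the construction. Sections \ref{sec:trunc} and \ref{sec:post} apply it to truncation and to posterior sampling.

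\section{Beta processes}\label{sec:BP}

\begin{definition}[Beta process]
Let $\mu$ be a diffuse measure on $\Theta$ with mass $\gamma\in(0,\infty)$, let $\beta\in[0,1)$, and let $\alpha(\theta)>-\beta$ be finite and measurable. Put $c(\theta)=1/B(1-\beta,\alpha(\theta)+\beta)$. We write $H\sim\BP(\alpha,\beta,\mu)$ if $H=\sum\pi\delta_\theta$, summed over a Poisson process on $\Theta\times(0,1)$ with mean measure
\begin{equation}\label{eq:nu}
\nu(d\theta,d\pi)=c(\theta)\,\pi^{-1-\beta}(1-\pi)^{\alpha(\theta)+\beta-1}\,d\pi\,\mu(d\theta).
\end{equation}
\end{definition}

For $\beta=0$ we have $c=\alpha$, and this is the process in (\ref{eq:PJ}). For $\beta>0$ it is the process of Teh and G\"or\"ur (2009) and Broderick et al.\ (2012). Set $\bar c=\int c\,d\mu$.

Let $\pi_1>\pi_2>\cdots$ be the weights of $H$, let $\theta_k$ be their locations, and let $R_k=\sum_{l>k}\pi_l$. With $V_k=\pi_k/R_{k-1}$,
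\begin{equation}\label{eq:stick}
H=R_0\sum_{k\ge1}V_k\prod_{l<k}(1-V_l)\,\delta_{\theta_k}.
\end{equation}
Thus the stick $(0,R_0)$ is cut at the points $R_k$, and its $k$th piece is $[R_k,R_{k-1})$. The identity (\ref{eq:stick}) is trivial. The problem is to generate its terms, each of which depends on infinitely many atoms.

\begin{definition}[Ranked stick-breaking construction]
A \emph{ranked stick-breaking construction} of $H$ is a randomized procedure with memory. On request $0$ it returns $R_0$, and on request $k\ge1$ it returns $(\pi_k,\theta_k,R_k)$, almost surely in finitely many steps. Requests may depend on earlier answers. The joint law of the answers must be exactly that obtained by reading them from one draw of $H$.
\end{definition}

As is usual in exact simulation, we work with real arithmetic. A \emph{step} is an arithmetic operation, a comparison, a memory access, an evaluation of $\lfloor\cdot\rfloor$, $\exp$ or $\log$, or a uniform, beta, Poisson, binomial or hypergeometric draw. These laws have generators with uniformly bounded expected time (Devroye, 1986, 1987). Evaluating $\alpha$, and drawing a location from $\mu/\gamma$ or $c\mu/\bar c$, also count as steps. For constant $\alpha$ the two location laws coincide.

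We use the marking and superposition theorems for Poisson processes (Kingman, 1993), and the following two lemmas. The first turns an approximate sum into an exact one. It is Wilson's (2000) coupler for the uniform law.

\begin{lemma}[Rounding]\label{lem:round}
Let $S$, $\ell$ and $w>0$ be measurable with respect to a $\sigma$-field $\F$, and given $\F$ let $\xi$ be uniform on $(\ell,\ell+w]$. Let $U$ be the fractional part of $(S+\xi)/w$, and define the nondecreasing map
\[
F(z)=w\bigl(U+1+\lfloor (z+\ell)/w-U\rfloor\bigr).
\]
Then $U$ is uniform and independent of $\F$, and $S+\xi=F(S)$. For $\F$-measurable $z\le z'$, the difference $F(z')-F(z)$ is a nonnegative multiple of $w$ with conditional mean $z'-z$. In particular $\PP(F(z)\ne F(z')\mid\F)\le(z'-z)/w$.
\end{lemma}

\begin{proof}
Given $\F$, the variable $(S+\xi)/w$ is uniform on an interval of length one, so $U$ is uniform. The value $F(z)$ is the only point of $w(\mathbb Z+U)$ in $(z+\ell,z+\ell+w]$. Hence $F(S)=S+\xi$, and given $\F$ the value $F(z)$ is uniform on that interval. The last claim is Markov's inequality.
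\end{proof}

\begin{lemma}[A Poisson process with a known linear bound]\label{lem:poisson}
Put $u_j=2^j-1$. There are a unit-rate Poisson counting process $N$ and an index $J$, with $\PP(J>j)=\e^{-2^j}$, that have the following properties.
\begin{enumerate}
\item One can draw $J$ first and then the increments $\Delta_j=N(u_{j+1})-N(u_j)$ in turn. The number of steps for $\Delta_j$ has a geometric tail, uniformly in $j$.
\item Given these draws, the points in each $(u_j,u_{j+1}]$ are independent and uniform.
\item The variable $\kappa=6+N(u_J)$ has finite mean, and $N(u)\le\kappa(1+u)$ for all $u\ge0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix A1. By the second property, any further value $N(u)$ is obtained by one binomial draw between the nearest points at which $N$ is already known.

\section{A ranked stick with finitely many pieces}\label{sec:finite}

Let $W_1,\dots,W_n$ be independent with $W_i\sim\Beta(1,s_i)$, where the $s_i\le s^*$ are positive integers. We are told only how many $s_i$ take each value. We want the order statistics of the $W_i$ and their exact partial sums, without generating all $n$ variables.

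Realize $W_i$ as the minimum of $s_i$ independent uniform variables. Its \emph{state} at depth $l$ is the number of these uniforms whose first $l$ binary digits agree with those of $W_i$. Its \emph{move} at depth $l$ is the number of these agreeing uniforms whose next digit is $0$. From state $s$, the move $j$ is $\Bin(s,1/2)$. If $j\ge1$, the next digit of $W_i$ is $0$ and the next state is $j$. If $j=0$, the next digit is $1$ and the state remains $s$.

A \emph{node} $v$ of depth $d$ is a dyadic subinterval of $(0,1)$ of length $2^{-d}$, with halves $v0$ and $v1$. A \emph{pool} at $v$ is a subset of the $W_i$ lying in $v$. It is stored as a \emph{table} of some depth $D\ge d$. For each row $l=d,\dots,D-1$, the table records the number $T_l(s,j)$ of members with state $s$ and move $j$ at depth $l$. It also records the state counts at depth $D$. The sum of a pool with $q$ members lies in
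\begin{equation}\label{eq:encl}
[L,\;L+q2^{-D}],\qquad L=q\inf v+\sum_{l=d}^{D-1}2^{-l-1}\sum_sT_l(s,0).
\end{equation}

We use two operations on tables.
\begin{itemize}
\item \emph{Extension} adds row $D$. For each $s$, the members in state $s$ are divided among the moves by a multinomial draw with $\Bin(s,1/2)$ probabilities.
\item \emph{Separation} finds the table of a subset whose state counts at some depth $l$ are known. For each $s$, the moves of its members in state $s$ are drawn without replacement from the moves listed in $T_l(s,\cdot)$. This gives its state counts at depth $l+1$, and we continue to the last row. Subtraction gives the table of the complement.
\end{itemize}
With binomial and hypergeometric draws, each operation takes $O(s^{*2})$ steps per row.

\begin{definition}[Measuring and breaking]\label{def:tree}
Initially all variables form one pool at the root, with $D=0$. Let $Y_v$ be the sum of the pool that node $v$ receives.

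To \emph{measure} $v$, set $Y_v=0$ if the pool is empty. Otherwise do the following.
\begin{enumerate}
\item Separate and remove one member $\xi_v$, namely the one of least index among those of least state at depth $d$. This reveals its dyadic interval $(\ell,\ell+2^{-D})$ and its state $s$ at depth $D$.
\item Draw $\omega\sim\Beta(2,s-1)$, with $\omega=1$ if $s=1$, and put $w=2^{-D}\omega$. Draw a uniform $U$, and form the map $F$ of Lemma \ref{lem:round}.
\item Extend the table of the remaining members until $F$ takes the same value at both ends of (\ref{eq:encl}). This value is $Y_v$.
\end{enumerate}

To \emph{break} a measured node that received a nonempty pool, first extend its table once if $D=d$. Separate the remaining members according to their digit $d+1$, and pass the two pools to $v0$ and $v1$. Measure both, and set $\xi_v=Y_v-Y_{v0}-Y_{v1}$. All results are stored, so no node is measured or broken twice.
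\end{definition}

\begin{theorem}[Finite ranked stick]\label{thm:finite}
In whatever order nodes are visited, Definition \ref{def:tree} reveals exact functions of one draw of the variables and their uniforms, and these functions do not depend on the order. Over the whole tree,
\begin{equation}\label{eq:rows}
\PP(\text{some measurement adds more than $i$ rows})\le n(n+s^*)2^{-i/2}.
\end{equation}
Suppose a finite list of known numbers is merged with the $W_i$. Then the element of any given rank, and the sum of the smaller elements, are found in finitely many steps almost surely.

Let $\Lambda\ge1$ be an integer that bounds $s^*$, the length of the list, and the number of rows added by any measurement. Suppose also that no two $W_i$ share their first $\Lambda$ digits. Then $\sum_iW_i$ costs $O(\Lambda^3)$ steps, and each rank costs $O(\Lambda^5)$ steps.
\end{theorem}

\begin{proof}
\emph{Exactness.} Regard the indices of the members of each pool, and their states at the depth of its node, as revealed too. The procedure does not need them, because the laws of the counts it draws depend on them only through the table. We claim that, given everything revealed, the variables still in pools always have the following law:
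\begin{quote}
Different pools are independent. In each pool, the array of moves in rows $d,\dots,D-1$ is uniform among the arrays with the given initial states and table. Given the moves, the uniforms that agree with a member to depth $D$ are independent and uniform on its dyadic interval of depth $D$.
\end{quote}
This is true at the start. In an extension, the probability of any particular new row of moves is
\[
\prod_{s,j}\Bigl\{\tbinom sj2^{-s}\Bigr\}^{T_D(s,j)}.
\]
This depends only on the table, so the claim is preserved.

A uniform array can be generated row by row, by dealing the moves listed for each state at random among the members in that state. Indeed, the number of ways to deal a row does not depend on how earlier rows were dealt. Hence separation draws from the correct conditional law. Given the two resulting tables, the possible arrays form a product set. So the two parts are independent and uniform, and the claim is again preserved.

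In a measurement, interpret $\ell+w$ as the second smallest of the $s$ agreeing uniforms of $\xi_v$, or as the right end of the interval if $s=1$. Then $\omega$ has the stated law. Let $\F$ be generated by everything revealed up to and including $\omega$, together with the uniforms of all variables still in pools. Given $\F$, the variable $\xi_v$ is uniform on $(\ell,\ell+w)$.

Interpret $U$ as the fractional part of $Y_v/w$, and apply Lemma \ref{lem:round} with $S$ the sum of the remaining members. It shows that $U$ is uniform and independent of $\F$, so revealing $U$ preserves the claim. It also gives $Y_v=F(S)$. Since $F$ is monotone, step 3 returns $Y_v$. The decision to stop, and the values $Y_v$ and $\xi_v$ when they are computed, are functions of what has already been revealed. This proves the claim. Under these interpretations every stored quantity is a function of the underlying uniforms, whatever the order of visits.

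\emph{Proof of (\ref{eq:rows}).} Consider a measurement that starts at table depth $D$. The interval (\ref{eq:encl}) at depth $D+i$ is $\F$-measurable. By Lemma \ref{lem:round}, more than $i$ rows are added with conditional probability at most $n2^{-D-i}/w=n2^{-i}/\omega$. Given the past, $\omega<2^{-i/2}$ has probability at most $s^*2^{-i/2}$. So each measurement adds more than $i$ rows with conditional probability at most $(n+s^*)2^{-i/2}$. At most $n$ nonempty pools are measured, since each measurement removes a variable. This gives (\ref{eq:rows}), and shows that all measurements terminate almost surely.

\emph{Ranks.} Descend from the root, keeping the list of known numbers in the current node. If the node received a nonempty pool, break it and add $\xi_v$ to the list. The count and the exact sum of the elements in each half are now known. Move to the half containing the required rank. If it is the upper half, add the sum of the lower half to a running total. When the pool is empty, sort the list and finish.

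Under the assumptions on $\Lambda$, all pools at depth $\Lambda+1$ are empty, and each level adds at most $\Lambda+1$ rows. Every table therefore has $O(\Lambda^2)$ rows. A break costs $O(\Lambda^4)$ steps, and a descent costs $O(\Lambda^5)$. Measuring the root involves at most $\Lambda$ rows and costs $O(\Lambda^3)$.
\end{proof}

\section{A ranked stick-breaking construction of the beta process}\label{sec:main}

We now join infinitely many finite sticks to obtain the stick in (\ref{eq:stick}).

\begin{theorem}[Ranked stick-breaking construction of the beta process]\label{thm:main}
Let $H\sim\BP(\alpha,\beta,\mu)$ with $0\le\beta<1$.
\begin{enumerate}
\item[(i)] Suppose $\alpha$ is bounded, and that $\gamma$, $\bar c$ and a number $A\ge\max(1,\sup\alpha)$ are given. Then $H$ has a ranked stick-breaking construction that uses only the steps of Section \ref{sec:BP}. There is a constant $C$, depending on the parameters, such that for all $k\ge1$ and $t\ge\log(2k)$,
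\begin{equation}\label{eq:cost}
\PP\bigl(\text{some request of rank at most $k$ takes more than $Ct^5$ steps}\bigr)\le C\e^{-t}.
\end{equation}
This holds however the requests are chosen. In particular, request $k$ takes $O(\log^5(2k))$ expected steps.
\item[(ii)] For arbitrary $\alpha$, let $\rho$ be the density of the weight marginal of $\nu$ on $(0,1/2]$. Given the inputs listed in Theorem \ref{thm:crm} for this $\rho$, the process $H$ has a ranked stick-breaking construction. It satisfies (\ref{eq:cost}) whenever $\bar c<\infty$.
\end{enumerate}
\end{theorem}

The requests $0,1,2,\dots$ generate $H$ through (\ref{eq:stick}), in decreasing order and with the undrawn mass known at every stage. Part (ii) covers every process covered by (\ref{eq:PJ}). Unlike (\ref{eq:PJ}), both parts use some global information about $\alpha$. Appendix A2 shows that this cannot be avoided.

We deduce Theorem \ref{thm:main} from a statement about completely random measures. Suppose that
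\begin{equation}\label{eq:split}
\nu(d\theta,d\pi)=\nu_0(d\theta,d\pi)+\mathbf 1\{\pi\le b\}\,\rho(\pi)\,d\pi\,Q(\pi,d\theta).
\end{equation}
Here $\nu_0$ is finite with a diffuse weight marginal, and $Q$ is a probability kernel. The function $\rho$ is positive, with $\int_0^b\rho=\infty$ and $\int_0^b\pi\rho(\pi)d\pi<\infty$. We assume that for every $x\in(0,b]$,
\begin{equation}\label{eq:cm}
\rho(x-y)=\sum_{i\ge0}g_i(x)y^i\quad(0\le y<x),\qquad g_i(x)\ge0.
\end{equation}
In particular $\rho$ is nonincreasing. Define
\[
x_n=b2^{-n},\qquad G_n=\int_{x_n}^b\rho(\pi)\,d\pi,\qquad m_n=G_{n+1}-G_n .
\]
Let $I_n$ be an upper bound for $\int_0^{x_n}\pi\rho(\pi)d\pi$ that exceeds it by at most a constant factor.

\begin{theorem}[An extension to completely random measures]\label{thm:crm}
Assume (\ref{eq:split}) and (\ref{eq:cm}). Suppose that $G_n$, $I_n$ and a draw from $Q(\pi,\cdot)$ are available in $O(1)$ steps, and $g_i(x_n)$ in $O(i+1)$ steps. Suppose also that the Poisson process with mean measure $\nu_0$ can be drawn by thinning a Poisson number of proposals, at $O(1)$ steps each. Then the completely random measure with mean measure $\nu$ has a ranked stick-breaking construction. It satisfies (\ref{eq:cost}) if, for some $\sigma\in(0,1)$ and some $C$,
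\begin{equation}\label{eq:reg}
\inf_nm_n>0\qquad\text{and}\qquad m_{n+i}\le C2^{\sigma i}m_n\quad(n,i\ge0).
\end{equation}
\end{theorem}

For example, $\rho(\pi)\propto\pi^{-1-\beta}\e^{-\pi}$ satisfies (\ref{eq:cm}) and (\ref{eq:reg}). Given the incomplete gamma function, the theorem therefore applies to gamma and generalized gamma processes. Dividing by $R_0$ then gives the ranked weights of their normalizations, including the Dirichlet process.

\subsection{Proof of Theorem \ref{thm:crm}: the construction}

\paragraph{Groups.} Draw the finite part $H_0$, with mean measure $\nu_0$, in full. Let \emph{group} $n\ge0$ consist of the other atoms with weight in $(x_{n+1},x_n]$. Write such a weight as $x_{n+1}(1+W)$. By (\ref{eq:cm}) with $x=x_n$, the values $W$ have intensity
\[
\sum_{s\ge1}\lambda_{ns}\,s(1-w)^{s-1}dw,\qquad \lambda_{ns}=g_{s-1}(x_n)\,x_{n+1}^s/s,\qquad\sum_s\lambda_{ns}=m_n .
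\]
By marking and superposition we may therefore take
\begin{equation}\label{eq:rep}
H=H_0+\sum_{n\ge0}\sum_{s\ge1}\sum_{j=1}^{N_{ns}}x_{n+1}(1+W_{nsj})\,\delta_{\theta_{nsj}},
\end{equation}
with independent $N_{ns}\sim\Pois(\lambda_{ns})$ and $W_{nsj}\sim\Beta(1,s)$, and locations drawn from $Q$. We call $s$ the \emph{class} of the atom.

We realize the size of group $n$ as $N(G_{n+1})-N(G_n)$, with $N$ from Lemma \ref{lem:poisson}. When a group is first needed, we divide its size among the classes $s=1,2,\dots$ by successive binomial draws, until no atoms are left. If $N_{n1}\ge1$, the first atom of class $1$ is set aside as the \emph{reserve}. Its weight $\zeta_n$ is uniform on $(x_{n+1},x_n]$. The other atoms are handled by Theorem \ref{thm:finite}, which gives their exact total weight $S_n$.

Since $\rho$ is nonincreasing,
\begin{equation}\label{eq:reserve}
\lambda_{n1}=\rho(x_n)x_{n+1}\ge m_{n-1}/2\qquad(n\ge1).
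\end{equation}
Hence $\sum_n\lambda_{n1}=\infty$, and almost surely infinitely many groups have a reserve.

\paragraph{The mass of all later groups.} Let $Z_n$ be the total weight of groups $n,n+1,\dots$. Put
\[
\varepsilon_n=2x_n(1+G_n)+4I_n.
\]
Then $\varepsilon_n\to0$ by dominated convergence, because $\pi\rho(\pi)$ is integrable. By Lemma \ref{lem:poisson},
\begin{equation}\label{eq:tail}
0\le Z_n\le\kappa\sum_{l\ge n}x_l(1+G_{l+1})
=\kappa\Bigl\{2x_n(1+G_n)+2\sum_{l\ge n}x_lm_l\Bigr\}\le\kappa\varepsilon_n .
\end{equation}

Let $\G$ be generated by all the underlying variables other than the reserve weights and the locations $\theta_{nsj}$. If group $n$ has a reserve, apply Lemma \ref{lem:round} with
\[
\F=\G\vee\sigma(\zeta_l:l>n),\qquad \xi=\zeta_n,\qquad S=S_n+Z_{n+1},\qquad \ell=w=x_{n+1}.
\]
Call the resulting variable $U_n$ and the resulting map $F_n$. Each $U_l$ with $l>n$ is $\F$-measurable. So, given $\G$, the $U_n$ are independent and uniform, and the procedure can draw each as a fresh uniform when it is first needed.

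Put $\Phi_n(z)=F_n(S_n+z)$ if group $n$ has a reserve, and $\Phi_n(z)=S_n+z$ otherwise. These maps are nondecreasing, and $Z_n=\Phi_n(Z_{n+1})$. By (\ref{eq:tail}),
\begin{equation}\label{eq:sandwich}
\Phi_n\circ\dots\circ\Phi_{n+i-1}(0)\;\le\; Z_n\;\le\;\Phi_n\circ\dots\circ\Phi_{n+i-1}(\kappa\varepsilon_{n+i}).
\end{equation}
To find $Z_n$, compute both sides for $i=1,2,\dots$ until they agree. Let $\tau_n$ be the first such $i$.

Let $n'\ge n$ be the first group with a reserve, and suppose $n+i>n'$. Apply Lemma \ref{lem:round} to the maps in turn, starting from the innermost. Each preserves the mean gap, so given $\G$ the gap in (\ref{eq:sandwich}) has mean $\kappa\varepsilon_{n+i}$. The gap is also a nonnegative multiple of $x_{n'+1}$, because the maps applied after $\Phi_{n'}$ are translations. Thus
\begin{equation}\label{eq:coal}
\PP(\tau_n>i\mid\G)\le\kappa\varepsilon_{n+i}/x_{n'+1}.
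\end{equation}
It follows that $\tau_n<\infty$ almost surely.

\paragraph{Answering a request.} The total mass is $R_0=H_0(\Theta)+Z_0$. The number of weights above $x_n$ is
\[
K_n=N(G_n)+\#\{\text{weights of $H_0$ above }x_n\}.
\]
If $1\le k\le K_0$, the answer is read from $H_0$ and $Z_0$. Otherwise we proceed as follows.
\begin{enumerate}
\item Find the least $j$ with $N(u_j)\ge k$. Then find the $n$ with $K_n<k\le K_{n+1}$ by doubling and bisection. Whenever $G_l\ge u_j$ we know that $K_l\ge k$, and we do not evaluate $N(G_l)$.
\item Compute $S_n$, $Z_n$ and $Z_{n+1}$. If there is a reserve, its weight is $Z_n-S_n-Z_{n+1}$.
\item List the reserve and the weights of $H_0$ in $(x_{n+1},x_n]$. Apply Theorem \ref{thm:finite} to group $n$, with this list on the $W$ scale and with rank $k-K_n$. This gives $\pi_k$ and the sum of the smaller weights in $(x_{n+1},x_n]$.
\item To this sum add $Z_{n+1}$ and the weights of $H_0$ that are at most $x_{n+1}$. The result is $R_k$. If $\theta_k$ is not yet known, draw it from $Q(\pi_k,\cdot)$ and store it.
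\end{enumerate}

Given their sizes, the groups are independent of one another and of the rest of $N$. By Lemma \ref{lem:poisson} and Theorem \ref{thm:finite}, every draw that reveals part of $\G$ has the correct conditional law. The $U_n$ are uniform given $\G$, so using them to decide what to reveal changes none of these laws. A location is drawn only once its weight is known, so it carries no further information. The answers are therefore those of the measure (\ref{eq:rep}). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:crm}: the cost}

Assume (\ref{eq:reg}). Below, $C$, $C_1$, $C_2$ and $\delta$ are positive constants that do not depend on $k$ or $t$, and $C$ may change from line to line. From (\ref{eq:reg}) we get $m_n\le C(1+G_n)$ and $I_n\le C\sum_{l\ge n}x_lm_l\le Cx_nm_n$. Hence
\begin{equation}\label{eq:growth}
1+G_{n+i}\le C2^{\sigma i}(1+G_n),\qquad \varepsilon_{n+i}\le Cx_n2^{-(1-\sigma)i}(1+G_n).
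\end{equation}
Fix $k$ and $t\ge\log(2k)$. We exclude a fixed number of events, each of probability at most $C\e^{-t}$. None of them depends on the requests.

\paragraph{The groups that are visited.} Let $j^*$ be the least $j$ with $u_j\ge\e^t$, and let $n^*$ be the least $n$ with $G_n\ge u_{j^*}$. By (\ref{eq:reg}) and (\ref{eq:growth}), both $n^*$ and $G_{n^*}$ are at most $C\e^t$. Chebyshev's inequality gives $\PP(N(u_{j^*})<k)\le4\e^{-t}$. Outside this event, the $k$ largest weights exceed $x_{n^*}$.

Given $i\ge1$, put $l=\lfloor(1-\sigma)i/2\rfloor$. By (\ref{eq:reg}) and (\ref{eq:reserve}), the probability that none of the groups $n,\dots,n+l$ has a reserve is exponentially small in $l$. If one of them has a reserve, then $x_{n'+1}\ge x_n2^{-l-1}$. Since $\E\kappa<\infty$, (\ref{eq:coal}) and (\ref{eq:growth}) give
\[
\PP(\tau_n>i)\le C(1+G_n)\e^{-\delta i}.
\]
The sum of this bound over $n\le n^*$ is at most $C\e^{2t-\delta i}$. So we may assume that $\tau_n\le C_1t$ for all $n\le n^*$. Requests of rank at most $k$ then use only the groups below $n^{**}=n^*+\lceil C_1t\rceil$.

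By (\ref{eq:growth}), $G_{n^{**}}\le\e^{Ct}$. By Markov's inequality we may assume that the number $q=N(G_{n^{**}})$ of atoms in these groups is also at most $\e^{Ct}$.

\paragraph{The tables.} By (\ref{eq:cm}),
\[
\sum_s\lambda_{ns}(3/2)^s=\int_0^{3x_n/4}\rho(x_n-y)\,dy=m_n+m_{n+1}\le Cm_n .
\]
Thus, given $N$, some class in these groups exceeds $i$ with probability at most $Cq(2/3)^i$.

Given $N$, the values $W$ in group $n$ are i.i.d.\ with density at most
\[
x_{n+1}\rho(x_{n+1})/m_n\le2m_{n+1}/m_n\le C.
\]
So two values in one group share their first $i$ digits with probability at most $Cq^22^{-i}$.

Given $N$ and classes that are all at most $i$, (\ref{eq:rows}) shows that some measurement adds more than $i$ rows with probability at most $q(q+i)2^{-i/2}$. For $i=\lceil C_2t\rceil$ with $C_2$ large, each of these three bounds is at most $C\e^{-t}$.

\paragraph{Counting steps.} We may also assume that $J$ and the number of proposals for $H_0$ are $O(t)$. Only $O(t)$ increments $\Delta_j$ are then needed, and we may assume that each takes $O(t)$ steps.

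The interval $(u_j,u_{j+1}]$ contains $O(2^j)$ of the points $G_n$. With one balanced search tree for each interval, an evaluation of $N$ therefore takes $O(t)$ steps, whatever has been stored before. The search for the group uses $O(\log(2n^*))=O(t)$ evaluations.

Theorem \ref{thm:finite} applies to every visited group with $\Lambda=O(t)$. Computing $Z_n$ and $Z_{n+1}$ involves $O(t)$ groups at $O(t^3)$ steps each, and $O(t^2)$ evaluations of the maps $\Phi_l$. The descent in group $n$ takes $O(t^5)$ steps. This proves (\ref{eq:cost}), and integrating over $t$ gives the expected cost. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main} via Theorem \ref{thm:crm}}\label{sec:verify}

\paragraph{Bounded concentration.} As in Chi (2012b), we split off a finite part of the L\'evy measure to leave a tractable one. Put $a=4A/(1-\beta)$ and $b=1/a\le1/4$, and take
\[
\rho(\pi)=\bar c\,\pi^{-1-\beta}(1+a\pi)^{\beta-1},\qquad Q(\pi,d\theta)=c(\theta)\mu(d\theta)/\bar c .
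\]
Here $\bar c<\infty$ because $c\le1/B(1-\beta,A+\beta)$. The remainder in (\ref{eq:split}) is
\[
\nu_0(d\theta,d\pi)=\psi(\theta,\pi)\,c(\theta)\pi^{-\beta}(1-\pi)^{\alpha(\theta)+\beta-1}d\pi\,\mu(d\theta),
\]
where
\begin{equation}\label{eq:psi}
\psi(\theta,\pi)=\frac1\pi\Bigl[1-(1+a\pi)^{\beta-1}(1-\pi)^{1-\alpha(\theta)-\beta}\,\mathbf 1\{\pi\le b\}\Bigr].
\end{equation}

We check that $0\le\psi\le a+1$. This is clear for $\pi>b$. For $\pi\le b$, the lower bound follows from
\begin{equation}\label{eq:minor}
(1+a\pi)^{\beta-1}\le\e^{-(1-\beta)a\pi/2}=\e^{-2A\pi}\le(1-\pi)^A\le(1-\pi)^{\alpha(\theta)+\beta-1}.
\end{equation}
The upper bound holds because the product in (\ref{eq:psi}) is at least $(1-a\pi)(1-\pi)$. To draw $H_0$, take $\Pois((a+1)\gamma)$ proposals with $\theta\sim\mu/\gamma$ and $\pi\sim\Beta(1-\beta,\alpha(\theta)+\beta)$. Keep each with probability $\psi/(a+1)$.

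Multiplying two binomial series gives (\ref{eq:cm}), with
\[
g_i(x)=\rho(x)\sum_{l=0}^i\frac{(1+\beta)_l}{l!\,x^l}\,\frac{(1-\beta)_{i-l}}{(i-l)!}\Bigl(\frac a{1+ax}\Bigr)^{i-l},
\]
where $(z)_l$ is the rising factorial. The substitution $y=a+1/\pi$ gives
\[
G_n=\frac{\bar c}{\beta}\bigl\{(a+1/x_n)^\beta-(2a)^\beta\bigr\}\quad(\beta>0),\qquad
G_n=\bar c\,\log\frac{a+1/x_n}{2a}\quad(\beta=0).
\]
Finally, $1/2\le(1+a\pi)^{\beta-1}\le1$ on $(0,b]$. So we can take $I_n=\bar c\,x_n^{1-\beta}/(1-\beta)$. Also $m_n$ is of exact order $2^{\beta n}$, which gives (\ref{eq:reg}). This proves (i).

\paragraph{Arbitrary concentration.} Take $b=1/2$, and let $\nu_0$ be the restriction of $\nu$ to $\pi>1/2$. To draw $H_0$, take $\Pois(2\gamma)$ proposals as above, and keep each with probability $\mathbf 1\{\pi>1/2\}/(2\pi)$. Let $\rho$ be the integral over $\theta$ of the density in (\ref{eq:nu}), and let $Q$ be the conditional law of $\theta$ given $\pi$. Then $\int\pi\rho\le\gamma$ and $\int\rho=\infty$.

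To prove (\ref{eq:cm}), fix $\theta$ and $x\le1/2$. Put $p=\alpha(\theta)+\beta-1>-1$ and $z=x/(1-x)\le1$. At $\pi=x(1-r)$, the density in (\ref{eq:nu}) is a positive multiple of
\[
(1-r)^{-\beta}\cdot\frac{(1+zr)^p}{1-r}.
\]
The first factor has nonnegative coefficients in $r$. The coefficients of the second are the partial sums of $\sum_l\binom plz^l$. The ratio of term $l+1$ to term $l$ is $z(p-l)/(l+1)$. This is nonnegative for $l\le p$ and lies in $(-1,0)$ for $l>p$.

The terms are therefore nonnegative up to index $\lfloor p\rfloor+1$. From that index on they alternate in sign with nonincreasing size. So every partial sum is nonnegative. Tonelli's theorem now gives (\ref{eq:cm}). The values of $\rho$ are finite because $\rho$ is nonincreasing and $\pi\rho(\pi)$ is integrable.

For $\pi\le1/2$ we have $2^{-\alpha(\theta)-\beta}\le(1-\pi)^p\le2$. If $\bar c<\infty$, it follows that $\rho(\pi)$ is of exact order $\pi^{-1-\beta}$, and (\ref{eq:reg}) holds. This proves (ii). \hfill$\square$

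\section{Almost sure truncations of the beta process}\label{sec:trunc}

The truncation bounds of Paisley and Jordan (2016) and Campbell et al.\ (2019) are averages over $H$. Knowing $R_k$ lets us control the error for the draw in hand. In this section we work under Theorem \ref{thm:main}(i), and $\|\cdot\|$ denotes the total variation norm.

We first record a moment bound. Fix $p\in(\beta,1)$ and let $\Xi=\sum_k\pi_k^p$. By Campbell's theorem $\Xi$ has exponential moments, and so does $R_0\le\Xi$. Since $k\pi_k^p\le\Xi$, we have $R_k\le\pi_k^{1-p}\Xi\le\Xi^{1/p}k^{-\delta}$ with $\delta=1/p-1$. Thus
\begin{equation}\label{eq:mean}
\E R_k\le Ck^{-\delta}.
\end{equation}

\begin{corollary}[The shortest truncation]\label{cor:trunc}
For $\epsilon>0$, let $K(\epsilon)=\min\{k\ge0:R_k\le\epsilon\}$. The first $K(\epsilon)$ terms of (\ref{eq:stick}) are within $\epsilon$ of $H$ in norm. Almost surely, no measure supported on fewer points is within $\epsilon$ of $H$. For $\epsilon\le1$, the level $K(\epsilon)$ and the exact error $R_{K(\epsilon)}$ are found in $O(\log^6(2/\epsilon))$ expected steps.
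\end{corollary}

\begin{proof}
The error after $k$ terms is $R_k$. The locations are distinct because $\mu$ is diffuse. Hence a measure supported on $k$ points misses mass at least $R_k$, which proves optimality.

Find $K(\epsilon)$ by doubling and bisection. If $K(\epsilon)\le k=\lfloor\e^t/4\rfloor$, this uses $O(t)$ requests of rank at most $2k$. By (\ref{eq:cost}), (\ref{eq:mean}) and Markov's inequality, the cost exceeds $Ct^6$ with probability at most $C\e^{-t}+C\e^{-\delta t}/\epsilon$. Integrate over $t\ge\log4$.
\end{proof}

A Bernoulli process $X\sim\mathrm{BeP}(H)$ contains each $\theta_k$ independently with probability $\pi_k$. Given $H$, the chance that $M$ such processes use an atom beyond $K(\epsilon)$ is at most $M\epsilon$. For simulation, this error can be removed altogether.

\begin{corollary}[Bernoulli processes without truncation]\label{cor:bep}
Any number of conditionally independent $\mathrm{BeP}(H)$ processes can be drawn exactly from the constructed $H$, with the rank and weight of each selected atom. The expected cost per process is bounded by a constant.
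\end{corollary}

\begin{proof}
Request the atoms with weight above $1/2$, and sample their indicators directly. Their number $k_0$ is at most $2R_0$. Next, place a Poisson process of rate $2$ on $(0,R_{k_0})$. A point $y$ lies in piece $K(y)$, which we find as in Corollary \ref{cor:trunc}.

Given $H$, the pieces $k>k_0$ are hit independently with probabilities $1-\e^{-2\pi_k}$. These are at least $\pi_k$ because $\pi_k\le1/2$. Keep each piece that is hit with probability $\pi_k/(1-\e^{-2\pi_k})$. The result has law $\mathrm{BeP}(H)$.

Both $k_0$ and the number of points have exponential tails. A rank above $k$ is hit with probability at most $2\E R_k$. Taking $k=\lfloor\e^t/4\rfloor$ in (\ref{eq:mean}) and using (\ref{eq:cost}), the cost exceeds $Ct^7$ with probability at most $C(\e^{-t}+\e^{-\delta t})$. This bound does not depend on earlier requests.
\end{proof}

When $\beta\ge1/2$, no construction that lists the atoms one after another achieves finite expected cost. Consider any listing of the atoms that is independent of $X$ given $H$, and let $L$ be the position of the last atom that $X$ uses. The mass beyond position $k$ is at least $R_k$, so
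\[
\PP(L>k\mid H)\ge1-\e^{-R_k}.
\]
By the strong law for Poisson processes, $\pi_k$ is almost surely of exact order $k^{-1/\beta}$. So $R_k$ is of exact order $k^{1-1/\beta}$, and $\E L=\infty$ for $\beta\ge1/2$. This applies both to the power-law form of (\ref{eq:PJ}) and to the Ferguson--Klass series read in order.

\section{Posterior inference for the beta process}\label{sec:post}

Suppose we observe $X_1,\dots,X_M\sim\mathrm{BeP}(H)$. The posterior of $H$ is the sum of two independent parts (Kim, 1999; Teh and G\"or\"ur, 2009; James, 2017). In the first, each location $\theta$ that appears in $M_1\ge1$ observations has an independent
\[
\Beta\bigl(M_1-\beta,\ \alpha(\theta)+\beta+M-M_1\bigr)
\]
weight. The second is a completely random measure with mean measure $(1-\pi)^M\nu(d\theta,d\pi)$.

For bounded $\alpha$, the construction of Section \ref{sec:verify} needs three changes. Replace $A$ by $A+M$. Replace the leading $1$ in the bracket of (\ref{eq:psi}) by $(1-\pi)^M$. Add the finitely many observed atoms to $H_0$. Inequality (\ref{eq:minor}), with $A+M$ and $\alpha+M$ in place of $A$ and $\alpha$, shows that the new $\psi$ is nonnegative. The bound $\psi\le a+1$ still holds.

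Theorem \ref{thm:main}(i) and both corollaries therefore hold for the posterior, with constants that also depend on $M$ and on the number of observed atoms. In particular, the posterior rank of any atom that a predictive draw selects, and the mass below that atom, are obtained exactly.

\section{Conclusion}

The beta process can be built from one stick whose pieces are its ranked weights and whose break points are known exactly. Any piece can be reached in polylogarithmic expected time. The breaks $V_k$ in (\ref{eq:stick}) are not independent beta variables as in (\ref{eq:DP}), and the procedure is more involved than (\ref{eq:PJ}). We have not optimized the exponent $5$ or the dependence of the constants on the parameters. If one wants all of the first $k$ weights and nothing about the remaining mass, the existing decreasing series remain cheaper.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

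Arbel, J., De Blasi, P. and Pr\"unster, I. (2019). Stochastic approximations to the Pitman--Yor process. \emph{Bayesian Anal.} 14.

Blanchet, J. and Sigman, K. (2011). On exact sampling of stochastic perpetuities. \emph{J. Appl. Probab.} 48A.

Bogachev, L. V., Nuermaimaiti, R. and Voss, J. (2026). Exact sampling of almost surely finite sequences of independent events. arXiv:2611.36024.

Broderick, T., Jordan, M. I. and Pitman, J. (2012). Beta processes, stick-breaking and power laws. \emph{Bayesian Anal.} 7.

Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019). Truncated random measures. \emph{Bernoulli} 25, 1256--1288.

Chi, Z. (2012a). On exact sampling of nonnegative infinitely divisible random variables. \emph{Adv. Appl. Probab.} 44, 842--873.

Chi, Z. (2012b). On exact sampling of the first passage event of L\'evy process with infinite L\'evy measure and bounded variation. arXiv:1207.2495.

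Coffman, E. G. and Eve, J. (1970). File structures using hashing functions. \emph{Comm. ACM} 13.

Dassios, A. and Zhang, J. (2023). Exact simulation of Poisson--Dirichlet distribution and generalised gamma process. \emph{Methodol. Comput. Appl. Probab.} 25.

Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.

Devroye, L. (1987). A simple generator for discrete log-concave distributions. \emph{Computing} 39.

Ferguson, T. S. and Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. \emph{Ann. Math. Statist.} 43, 1634--1643.

Goldreich, O., Goldwasser, S. and Nussboim, A. (2010). On the implementation of huge random objects. \emph{SIAM J. Comput.} 39.

Gonz\'alez C\'azares, J. I., Lin, F. and Mijatovi\'c, A. (2023). Fast exact simulation of the first-passage event of a subordinator. arXiv:2306.06927.

Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18, 1259--1294.

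James, L. F. (2017). Bayesian Poisson calculus for latent feature modeling via generalized Indian buffet process priors. \emph{Ann. Statist.} 45.

Kim, Y. (1999). Nonparametric Bayesian estimators for counting processes. \emph{Ann. Statist.} 27.

Kingman, J. F. C. (1993). \emph{Poisson Processes}. Oxford University Press.

Lee, J., Miscouridou, X. and Caron, F. (2019). A unified construction for series representations and finite approximations of completely random measures. arXiv:1905.10733.

Muliere, P. and Tardella, L. (1998). Approximating distributions of random functionals of Ferguson--Dirichlet priors. \emph{Canad. J. Statist.} 26.

Paisley, J. and Jordan, M. I. (2016). A constructive definition of the beta process. arXiv:1604.00685.

Paisley, J., Zaas, A., Woods, C. W., Ginsburg, G. S. and Carin, L. (2010). A stick-breaking construction of the beta process. \emph{ICML}.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms} 9.

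Rosi\'nski, J. (2001). Series representations of L\'evy processes from the perspective of point processes. In \emph{L\'evy Processes: Theory and Applications}. Birkh\"auser.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4.

Teh, Y. W. and G\"or\"ur, D. (2009). Indian buffet processes with power-law behavior. \emph{NIPS}.

Teh, Y. W., G\"or\"ur, D. and Ghahramani, Z. (2007). Stick-breaking construction for the Indian buffet process. \emph{AISTATS}.

Thibaux, R. and Jordan, M. I. (2007). Hierarchical beta processes and the Indian buffet process. \emph{AISTATS}.

Wilson, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). \emph{Fields Inst. Commun.} 26. arXiv:math/9912225.

Zhang, J. and Dassios, A. (2024). Posterior sampling from truncated Ferguson--Klass representation of normalised completely random measure mixtures. \emph{Bayesian Anal.}, doi:10.1214/24-BA1421.

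Zhang, J., Dassios, A., Zhong, C. and Yao, Q. (2025). Truncated inverse-L\'evy measure representation of the beta process. \emph{AISTATS}, PMLR 258, 1720--1728.
\par\endgroup

\section*{Appendix}

\subsection*{A1. Proof of Lemma \ref{lem:poisson}}

Flag each $j\ge0$ independently with probability $q_j=1/(1+\e^{2^j})$. Let $J$ be the least index such that no $j\ge J$ is flagged. The identity $\prod_{i\ge0}(1+y^{2^i})=1/(1-y)$ gives
\[
\PP(J\le j)=\prod_{l\ge j}(1+\e^{-2^l})^{-1}=1-\e^{-2^j}.
\]
So $J$ can be drawn first, by inversion. Given $J\ge1$, the index $J-1$ is flagged, and the earlier flags keep their independent laws.

Given the flags, generate the $\Delta_j$ independently as follows, writing $m=2^j$. If $j$ is flagged, draw $Y\sim\Pois(2m)$, and accept it as $\Delta_j$ with probability
\[
\mathbf 1\{Y>3m\}\,\e^m2^{-Y}/q_j .
\]
This is at most one, because $\e^m(1+\e^m)\le2\e^{2m}\le2^{3m+1}$. If $j$ is not flagged, or $Y$ is rejected, draw $\Pois(m)$ variables until one is at most $3m$, and use that as $\Delta_j$. Each trial succeeds with probability at least $2/3$.

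For $i>3m$,
\[
\PP(\Delta_j=i)=q_j\,\frac{\e^{-2m}(2m)^i}{i!}\,\frac{\e^m2^{-i}}{q_j}=\frac{\e^{-m}m^i}{i!}.
\]
The remaining probability is spread over $i\le3m$ in proportion to the Poisson weights. Thus the $\Delta_j$ are independent $\Pois(2^j)$ variables. Placing $\Delta_j$ independent uniform points in $(u_j,u_{j+1}]$ defines $N$.

By construction $\Delta_j\le3\cdot2^j$ for $j\ge J$. If $u_j\le u<u_{j+1}$, then
\[
N(u)\le N(u_J)+3\cdot2^{j+1}\le\kappa(1+u).
\]
Finally, the Cauchy--Schwarz inequality gives $\E N(u_J)\le\sum_j(\E\Delta_j^2)^{1/2}\,\PP(J>j)^{1/2}<\infty$. \hfill$\square$

\subsection*{A2. Global information about the concentration is necessary}

\begin{proposition}
Let $\beta=0$, and let $\mu$ be Lebesgue measure on $[0,1]$. No procedure that learns about $\alpha$ only by evaluating it at finitely many points returns $R_0$ with the correct law for every bounded $\alpha$.
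\end{proposition}

\begin{proof}
Run such a procedure with $\alpha\equiv1$. Since $\PP(R_0<1/4)>0$, there is an $n$ such that, with positive probability, it returns a value below $1/4$ after at most $n$ evaluations. Divide $[0,1]$ into $2n$ equal intervals. There are finitely many unions of $n$ of them. So for some such union $B$, with probability $p>0$ the procedure returns a value below $1/4$ without evaluating $\alpha$ in $B$.

Now change $\alpha$ to a constant $A$ on $B$. These runs are unaffected, so correctness requires $\PP(R_0<1/4)\ge p$ for every $A$. But $H(B)$ has mean $1/2$ and variance $1/\{2(1+A)\}$. Chebyshev's inequality gives $\PP(R_0<1/4)\le8/(1+A)$, which is a contradiction for large $A$.
\end{proof}

\end{document}
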